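\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Pc}{\mathcal{P}_{\Omega^c}}
\newcommand{\cD}{\mathcal{D}}

\title{Sharp rank requirements for factorized\\ square root principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Li and Zhang accelerate alternating minimization for square root principal component pursuit (SRPCP) with a Burer--Monteiro decomposition whose rank is enlarged adaptively. In this paper, we determine what a fixed rank $k$ can guarantee. If $\mu$ is the weight of the square root loss, every local minimizer of the factorized problem is within a factor $\sqrt{\max\{1,\mu^2-k\}}$ of the optimal value. We prove matching lower bounds for $n_1\times n_2$ data with $n_1\ge n_2$, sparsity weight $1/\sqrt{n_1}$, and $\mu^2\le n_2/2$. When $\sqrt{\mu^2-k}\ge48$, the factor cannot be lowered by more than $4$. For the tuning-free choice $\mu^2=n_2/2$ and $n_1\ge14$, spurious local minimizers are absent for all data if and only if $k\ge n_2/2-1$. For every smaller $k$, fixed-rank alternating minimization started at zero can converge to one. The lower bounds hold on open sets of data, built with adversarial noise, on which the SRPCP solution is unique, has rank one, and has a nonzero residual.
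\end{abstract}

\section{Introduction}
Many estimation tasks in imaging and data analysis amount to separating a low-rank signal from outliers and noise. The usual observation model is
\begin{equation}\label{eq:model}
D=L_0+S_0+Z_0\in\R^{n_1\times n_2},\qquad n_1\ge n_2,
\end{equation}
with $L_0$ of low rank, $S_0$ sparse, and $Z_0$ a dense perturbation. Principal component pursuit \cite{CLMW} treats the case $Z_0=0$, and its stable version \cite{ZLWCM} handles noise of known size. The square root principal component pursuit (SRPCP) problem
\begin{equation}\label{prob:srpcp}
f^*:=\min_{L,S}\ f(L,S):=\|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F
\end{equation}
was introduced in \cite{ZYW}. Under the standard identifiability assumptions, it gives stable recovery with the noise-independent parameters $\lambda=1/\sqrt{n_1}$ and $\mu=\sqrt{n_2/2}$.

Deng, Li and Zhang \cite{DLZ} solve \eqref{prob:srpcp} by alternating minimization (AltMin). They derive closed forms for both subproblems and prove that a cluster point is optimal if it is \emph{non-overfitting}, i.e., $L+S\ne D$. To avoid a full singular value decomposition (SVD), they apply the Burer--Monteiro (BM) decomposition \cite{BM} to the $L$-subproblem. This is a block minimization step for
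\begin{equation}\label{prob:bm}
\min_{U\in\R^{n_1\times k},\,V\in\R^{n_2\times k},\,S}\ g_k(U,V,S):=\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda\|S\|_1+\mu\|UV^T+S-D\|_F .
\end{equation}
Their method increases $k$ until a test certifies that the convex subproblem has been solved, so its cost depends on the ranks of all the iterates. On the other hand, \eqref{prob:bm} has optimal value $f^*$ as soon as $k$ reaches the rank of a solution of \eqref{prob:srpcp}. This suggests a further improvement: could one drop the test and fix $k$ at some multiple of the solution rank?

Such overparameterization works in several related settings. For a smooth convex loss, rank-deficient local minimizers are global \cite{BM,HV}. If the loss is also strongly convex, it suffices that $k$ exceed the solution rank by a factor depending on the condition number. Sharp factors were found in \cite{Zhang} for semidefinite problems and in \cite{OPY,MZ} for nuclear norm regularization. These are the closest results to ours. They require (restricted) strong convexity and smoothness, which the loss in \eqref{prob:srpcp} lacks, and their counterexamples are obtained by designing the loss. For the Max-Cut relaxation of order $n$, a rank near $\sqrt{2n}$ is sufficient for generic data \cite{BVB} and is also necessary \cite{WW}. Exceptional data can require rank $n/2$ \cite{OSV}, but local optima always have relative error $O(1/k)$ \cite{MMMO}. For the unregularized $\ell_1$ loss, the local geometry at the true factors is studied in \cite{GLM}. To our knowledge, the worst-case rank requirement of \eqref{prob:bm} was not known.

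In this paper, we show that this requirement is governed by $\mu^2$, even when the solution has rank one. First, we prove that for all data and parameters, every local minimizer of \eqref{prob:bm} has value at most $\sqrt{\max\{1,\mu^2-k\}}\,f^*$ (Theorem~\ref{thm:upper}). Our main results are lower bounds under the assumption
\begin{equation}\label{ass:par}
n_1\ge n_2,\qquad \lambda=1/\sqrt{n_1},\qquad \mu^2\le n_2/2,
\end{equation}
which includes the tuning-free parameters.
\begin{itemize}
\item If $\sqrt{\mu^2-k}\ge48$, a local minimizer can have value greater than $(\sqrt{\mu^2-k}-4)f^*$ (Theorem~\ref{thm:ratio}).
\item If $k\le\mu/400$, AltMin with fixed rank $k$ and zero initial point can converge to a value greater than $\mu f^*/(70k)$ (Theorem~\ref{thm:zero}).
\item If $n_1\ge14$ and $k<\mu^2-1-2/n_1$, the same method can converge to a non-optimal local minimizer (Theorem~\ref{thm:threshold}). For $\mu^2=n_2/2$, this gives the exact threshold $k\ge n_2/2-1$ (Corollary~\ref{cor:default}).
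\end{itemize}
Each failure occurs on an open set of data on which \eqref{prob:srpcp} has a unique solution, of rank one. Both the solution and the local minimizer are non-overfitting. The examples use deterministic noise, and we make no claim about independent random noise.

The constructions exploit the fact that the square root loss sets its shrinkage threshold from the current residual. When the signal is wrongly assigned to $S$, part of the noise is absorbed with it and the threshold drops. Then $k$ noise directions, which the true solution ignores, rise above the threshold and fill all the columns of $U$ and $V$.

Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:alt} gives conditions under which a point is a local minimizer and attracts the fixed-rank method. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\medskip
\noindent{\bf Notation}: We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. The map $\Pi$ projects each entry onto $[-\lambda,\lambda]$. The map $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. The all-ones vector in $\R^q$ is $1_q$. Throughout, $k$ is a positive integer and
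\[
m:=\mu^2-k .
\]

\section{An approximation guarantee for the BM-decomposition}\label{sec:upper}
Every subgradient of the square root loss has squared Frobenius norm at most $\mu^2$. At a stationary point of rank $k$, an amount $k$ of this is used by the singular subspaces of $L$, which leaves at most $m$ for all other directions. The following theorem builds on this observation. Since the subgradient need not be unique, we replace the classical rank-one perturbation of \cite{BM,HV} by a minimax argument.

\begin{theorem}\label{thm:upper}
Let $D$ and $\lambda,\mu>0$ be arbitrary. Every local minimizer $(U,V,S)$ of \eqref{prob:bm} satisfies
\[
g_k(U,V,S)=f(UV^T,S)\le\sqrt{\max\{1,\mu^2-k\}}\ f^* .
\]
In particular, if $k\ge\mu^2-1$, then $(UV^T,S)$ solves \eqref{prob:srpcp}.
\end{theorem}

\begin{proof}
Let $L=UV^T$, $R=D-L-S$ and $j=\rank(L)$. Differentiating $g_k(UG,VG^{-T},S)$ at $G=I$ gives $U^TU=V^TV$. After a common rotation of the factors, we may therefore write
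\[
U=[U_1,0],\quad V=[V_1,0],\quad U_1=H\Sigma^{1/2},\quad V_1=W\Sigma^{1/2},
\]
where $L=H\Sigma W^T$ is a compact SVD. In particular, $g_k(U,V,S)=f(L,S)$.

Let $\rank(X)\le k-j$. Write $X=U_2V_2^T$, where the factors have $k-j$ columns and $\|U_2\|_F^2=\|V_2\|_F^2=\|X\|_*$. For arbitrary $A,B,\Delta$, consider the curve
\[
\big([U_1+\epsilon A,\sqrt\epsilon\,U_2],\ [V_1+\epsilon B,\sqrt\epsilon\,V_2],\ S+\epsilon\Delta\big),\qquad\epsilon\ge0 .
\]
The right derivative of $g_k$ along it is nonnegative at $\epsilon=0$. That is,
\[
\|X\|_*+\max_{Y,Y'}\big\{\ip{U_1-YV_1}{A}+\ip{V_1-Y^TU_1}{B}+\ip{Y'-Y}{\Delta}-\ip YX\big\}\ge0,
\]
where $(Y,Y')$ ranges over the compact convex set $\mu\,\partial\|R\|_F\times\lambda\,\partial\|S\|_1$. We take the infimum over $(A,B,\Delta)$ and exchange it with the maximum by the minimax theorem. It follows that the compact convex set
\[
\mathcal C:=\{Y\in\mu\,\partial\|R\|_F\cap\lambda\,\partial\|S\|_1\mid YW=H,\ Y^TH=W\}
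\]
is nonempty, and that
\begin{equation}\label{eq:minimax}
\min_{Y\in\mathcal C}\ip YX\le\|X\|_*\quad\text{whenever }\rank(X)\le k-j .
\end{equation}

Each $Y\in\mathcal C$ has the form $HW^T+M$ with $H^TM=0$, $MW=0$ and $\|M\|_F^2\le\mu^2-j$. Let $Y_0=HW^T+M_0$ minimize $\|M\|$ over $\mathcal C$, and set $\beta=\|M_0\|$. Suppose that $\beta>1$. By optimality, there is a subgradient $X$ of the spectral norm at $M_0$ such that $\ip MX\ge\ip{M_0}X=\beta$ for all $HW^T+M\in\mathcal C$. Such an $X$ has $\|X\|_*=1$, and its column and row spaces lie in the leading singular subspaces of $M_0$. Hence $\ip YX\ge\beta>\|X\|_*$ on $\mathcal C$, and \eqref{eq:minimax} forces $\rank(X)\ge k-j+1$. Thus $\beta$ has multiplicity at least $k-j+1$, so
\[
\beta^2+k-j\le(k-j+1)\beta^2\le\mu^2-j,\qquad\text{and hence}\qquad\beta^2\le\mu^2-k .
\]
In all cases, $\|Y_0\|\le\gamma:=\sqrt{\max\{1,\mu^2-k\}}$. For a solution $(L^*,S^*)$ of \eqref{prob:srpcp}, we conclude that
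\[
f(L,S)=\ip{Y_0}{L+S+R}=\ip{Y_0}D\le\gamma\|L^*\|_*+\lambda\|S^*\|_1+\mu\|D-L^*-S^*\|_F\le\gamma f^* .\qedhere
\]
\end{proof}

\section{Alternating minimization with a fixed rank}\label{sec:alt}
Removing the rank test from the accelerated method of \cite{DLZ} gives the following iteration, which we call AltMin$_k$:
\begin{equation}\label{alg:altk}
S^{i+1}\in\arg\min_S f(L^i,S),\qquad L^{i+1}\in\arg\min_{\rank(L)\le k}f(L,S^{i+1}).
\end{equation}
The second step is a global minimization of $g_k$ over $(U,V)$. By \cite[Theorems~2 and~3, Proposition~3]{DLZ}, the unconstrained $L$-subproblem always has a solution of rank at most $\lceil\mu^2\rceil-1$. For $k\ge\mu^2-1$, \eqref{alg:altk} is therefore an instance of AltMin. From now on, we assume $m>1$.

\subsection{Explicit formulas}
The first lemma restates the closed forms of \cite[Theorems~2, 5 and~6]{DLZ} in the nondegenerate cases that we need. We include the proof for the sake of uniqueness and continuity. Let
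\[
\varphi(X):=\min_S\{\lambda\|S\|_1+\mu\|X-S\|_F\}.
\]

\begin{lemma}\label{lem:steps}
{\rm(i)} Suppose that $t>0$ and $Y=\Pi(X/t)$ has $\|Y\|_F=\mu$. Suppose also that no entry of $X/t$ has modulus $\lambda$, and that some entry has modulus in $(0,\lambda)$. Then $\varphi(X)=\ip YX$, with unique minimizer $S=X-tY$. Set $\Omega=\{(i,j)\mid|X_{ij}|>\lambda t\}$ and $\nu=\sqrt{\mu^2-\lambda^2|\Omega|}$. For $X'$ near $X$,
\begin{equation}\label{eq:phi}
\varphi(X')=\lambda\|\mathcal P_\Omega X'\|_1+\nu\|\Pc X'\|_F .
\end{equation}

{\rm(ii)} Let $X=\sum_i\sigma_iu_iv_i^T$ be an ordered SVD, and let $t=(\sum_{i>k}\sigma_i^2/m)^{1/2}$. If $t>0$ and $\sigma_k>\max\{\sigma_{k+1},t\}$, then $\sum_{i\le k}(\sigma_i-t)u_iv_i^T$ is the unique minimizer of $\|L\|_*+\mu\|X-L\|_F$ subject to $\rank(L)\le k$.

In both cases, the minimizer is unique and continuous for data near $X$.
\end{lemma}

\begin{proof}
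For (i), we have $\lambda\|S\|_1+\mu\|X-S\|_F\ge\ip YS+\ip Y{X-S}$, with equality at $S=X-tY$. Equality requires that $X-S=t'Y$ for some $t'\ge0$, and that $S_{ij}=0$ wherever $|Y_{ij}|<\lambda$. An entry with $0<|Y_{ij}|<\lambda$ then gives $t'=t$. For $X'$ near $X$, the hypotheses hold with the same $\Omega$ and with threshold $\|\Pc X'\|_F/\nu$. This gives \eqref{eq:phi} and continuity.

For (ii), let $s_1\ge\dots\ge s_k$ be the leading singular values of $L$. By von Neumann's trace inequality, the objective is at least
\[
\sum_{i\le k}s_i+\mu\Big(\sum_{i\le k}(\sigma_i-s_i)^2+mt^2\Big)^{1/2},
\]
with equality if and only if $L$ and $X$ have a simultaneous ordered SVD. This function of $s$ is strictly convex and is stationary at $s_i=\sigma_i-t$. The gap $\sigma_k>\sigma_{k+1}$ gives uniqueness and continuity.
\end{proof}

All our examples lie in the following class. For a matrix $D$ with leading singular triple $(\sigma_1,u,v)$ and second singular value $\sigma_2$, let
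\[
t^*=\frac{\|D-\sigma_1uv^T\|_F}{\sqrt{\mu^2-1}},\qquad Y^*=uv^T+\frac{D-\sigma_1uv^T}{t^*}.
\]
We denote by $\cD$ the set of $D$ with $\sigma_2<t^*<\sigma_1$ and $\|Y^*\|_\infty<\lambda$. This set is open.

\begin{lemma}\label{lem:rankone}
{\rm(i)} For $D\in\cD$, the unique solution of \eqref{prob:srpcp} is $L^*=(\sigma_1-t^*)uv^T$, $S^*=0$. It is non-overfitting.

{\rm(ii)} Let $u,v$ be unit vectors, and let $Z$ satisfy
\[
Z^Tu=0,\quad Zv=0,\quad\|Z\|<1,\quad\|Z\|_F^2=\mu^2-1,\quad\|uv^T+Z\|_\infty<\lambda .
\]
Fix $z\in\R^{n_2}$. Then $D_\tau=u(\tau v+z)^T+Z$ belongs to $\cD$ for all large $\tau$. Moreover, $L^*=\tau uv^T+O(1)$ and $f^*=\tau+O(1)$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
In (i), we have $\|Y^*\|=1$ and $\|Y^*\|_F=\mu$. Hence $f(L,S)\ge\ip{Y^*}D$, with equality at $(L^*,0)$. Since $\|Y^*\|_\infty<\lambda$ and the leading singular value of $Y^*$ is simple, equality forces $S=0$, $L\in\R uv^T$ and $D-L\in\R Y^*$. The matrices $uv^T$ and $Y^*$ are linearly independent, so $L=L^*$.

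In (ii), the leading singular vectors of $D_\tau$ satisfy $u_\tau=u+O(1/\tau)$ and $v_\tau=v+O(1/\tau)$. Therefore
\[
D_\tau-\sigma_1u_\tau v_\tau^T=(I-u_\tau u_\tau^T)D_\tau(I-v_\tau v_\tau^T)\to Z .
\]
Thus $t^*\to1$, $\sigma_2\to\|Z\|$ and $Y^*\to uv^T+Z$. The claims follow, using $L^*=D_\tau-t^*Y^*$.
\end{proof}

\subsection{Stable points and convergence analysis}
We call $(\bar L,\bar S)$ a \emph{stable point of rank $k$} if the following hold:
\begin{itemize}
\item $\rank(\bar L)=k$ and $\bar L+\bar S\ne D$;
\item $(\bar L,\bar S)$ is a strict local minimizer of $f$ subject to $\rank(L)\le k$;
\item AltMin$_k$ converges to it from every $L^0$ of rank $k$ near $\bar L$.
\end{itemize}
Recall that $g_k(U,V,S)\ge f(UV^T,S)$, with equality when $U^TU=V^TV$. Hence every such factorization of a stable point is a local minimizer of \eqref{prob:bm}, with value $f(\bar L,\bar S)$.

We consider data split into two blocks of columns,
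\begin{equation}\label{eq:block}
D=[A,\ dP],\qquad d>0,
\end{equation}
where $P$ has rank $k$ and all its nonzero singular values equal one. Let $C(t):=\Pi(A/t)$. We impose the following conditions at some $\bar t\in(0,d)$:
\begin{itemize}
\item[(A1)] $\|C(\bar t)\|_F^2=m$, $P^TC(\bar t)=0$, and $\|P\|_\infty<\lambda$.
\item[(A2)] No entry of $A/\bar t$ has modulus $\lambda$, and some entry has modulus in $(0,\lambda)$.
\item[(A3)] Either (a) $\bar t\,\|C(\bar t)\|^2<d$, or (b) $\bar t\,\|C(\bar t)\|<d$ and $A$ and $P$ are supported on disjoint sets of rows.
\end{itemize}
The next proposition is proved in Appendix~\ref{app:stable} by a second-order calculation.

\begin{proposition}\label{prop:stable}
Assume {\rm(A1)--(A3)}, and let $\bar L=[0,(d-\bar t)P]$ and $\bar S=[A-\bar tC(\bar t),0]$. Then every $D'$ near $D$ has a stable point $(\bar L(D'),\bar S(D'))$ of rank $k$, which is continuous in $D'$ and equals $(\bar L,\bar S)$ at $D'=D$. Moreover, there is a neighborhood $\mathcal V$ of $\bar L$ among the matrices of rank $k$, independent of $D'$, from which AltMin$_k$ converges to this point.
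\end{proposition}

One more condition ensures that this point is reached from $L^0=0$, the initial point used in \cite{DLZ}. Define
\begin{equation}\label{eq:t1}
\Omega=\{(i,j)\mid|A_{ij}|>\lambda\bar t\},\qquad w=m-\lambda^2|\Omega|,\qquad t_1^2=\frac{w\bar t^2+kd^2}{w+k}.
\end{equation}
By (A1) and (A2), we have $\|\Pc A\|_F^2=w\bar t^2>0$, and so $\bar t<t_1<d$. The condition is:
\begin{itemize}
\item[(A4)] $d\|P\|_\infty<\lambda\bar t$, and $|A_{ij}|>\lambda t_1$ on $\Omega$. For all $t\in[\bar t,t_1]$, $P^TC(t)=0$ and $t\|C(t)\|<d$.
\end{itemize}

\begin{proposition}\label{prop:zero}
Assume {\rm(A1)--(A4)}. For every $D'$ near $D$, the iterates of AltMin$_k$ from $L^0=0$ are uniquely determined and converge to $(\bar L(D'),\bar S(D'))$.
\end{proposition}

\begin{proof}
First let $D'=D$. We show by induction that $L^i=[0,(d-r_i)P]$ with $r_i\in[\bar t,d]$, starting from $r_0=d$. Given $r_i$, let $t^2=(w\bar t^2+kr_i^2)/(w+k)$, so that $t\in[\bar t,t_1]$. By (A4),
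\[
\Pi\big((D-L^i)/t\big)=[C(t),(r_i/t)P],
\]
and the squared Frobenius norm of this matrix is $\lambda^2|\Omega|+(w\bar t^2+kr_i^2)/t^2=\mu^2$. Lemma~\ref{lem:steps}(i) gives $D-S^{i+1}=[tC(t),dP]$. By (A4), this matrix has $k$ singular values equal to $d$, and the others are smaller. The squares of the others sum to
\[
mr_{i+1}^2:=(m-w)t^2+w\bar t^2 .
\]
Hence $\bar t\le r_{i+1}\le t<d$, and Lemma~\ref{lem:steps}(ii) gives $L^{i+1}=[0,(d-r_{i+1})P]$. Finally,
\[
r_{i+1}^2-\bar t^2=\frac{m-w}{m}\cdot\frac{k}{w+k}\,(r_i^2-\bar t^2),
\]
so $L^i\to\bar L$.

Now fix $i$ such that $L^i$ lies in the interior of $\mathcal V$. By Lemma~\ref{lem:steps}, the first $i$ iterations are unique and continuous in the data near $D$. Thus $L^i\in\mathcal V$ for all $D'$ near $D$, and Proposition~\ref{prop:stable} applies. Its proof also shows that the later iterations are unique.
\end{proof}

\section{Lower bounds for the BM-decomposition}\label{sec:lower}
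In this section we assume \eqref{ass:par}. Hadamard matrices of orders $12$, $16$ and $20$ exist. Their Kronecker products with Sylvester matrices have orders $12\cdot2^a$, $16\cdot2^a$ and $20\cdot2^a$, which we call \emph{admissible}. Consecutive admissible orders have ratio at most $4/3$. Hence
\begin{equation}\label{eq:had}
\text{for each integer $n\ge12$, some admissible order $N$ satisfies }3n/4<N\le n .
\end{equation}
We always take the first column of a Hadamard matrix to be $1_N$.

\subsection{Sharpness of the approximation factor}
We start with a family of data that serves for two theorems. Let $N\le n_1$ be admissible and $\kappa=N/n_1$. Multiply the columns of a Hadamard matrix of order $N$ by $\lambda$, and append $n_1-N$ zeros to each. This gives orthogonal vectors $b_0,\dots,b_{N-1}\in\R^{n_1}$ of squared length $\kappa$. Here $b_0$ comes from the first column, and the others may be numbered in any order.

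The family has the following ingredients:
\begin{itemize}
\item[(B1)] Positive integers $q$ and $p<N$, and a number $\xi\in(0,1)$, with $\kappa q>1$ and $\kappa q+\kappa p(1+\xi^2)/2=m$.
\item[(B2)] A matrix $G\in\R^{n_1\times q}$, supported on the first $N$ rows, with $G1_q=0$, $\|G\|\le1$ and $\|G\|_\infty\le\theta\lambda$, where $\theta=1-1/\sqrt{\kappa q}$.
\item[(B3)] A matrix $P$ as in \eqref{eq:block}, with $\|P\|_\infty<\lambda$ and at most $n_2-q-p$ columns. The column spaces of $b_0$, $G$, $[b_1,\dots,b_p]$ and $P$ are mutually orthogonal.
\item[(B4)] The $n_1\times n_2$ matrix $Z=[G,b_1,\dots,b_p,0,P]$ satisfies $\|Z\|_F^2>\mu^2-1$.
\end{itemize}
Let $u=b_0/\sqrt\kappa$, $v=[1_q;0]/\sqrt q$, $z=[0_q;1_p;0]$ and $d=\sqrt{\mu^2-1}/\|Z\|_F<1$. For $\bar t\in(0,d)$, define
\begin{equation}\label{eq:family}
D_\tau=\tau uv^T+dZ+(d-\xi\bar t)\,b_0z^T .
\end{equation}
This matrix has the form \eqref{eq:block}.

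\begin{lemma}\label{lem:family}
Assume {\rm(B1)--(B4)}. For all large $\tau$, we have $D_\tau\in\cD$, conditions {\rm(A1)} and {\rm(A2)} hold, $|A_{ij}|>\lambda d$ on $\Omega$, and $w=\kappa p\xi^2/2$. For $t\in[\bar t,d]$ and $\delta=1-\xi\bar t/t$,
\begin{equation}\label{eq:Cbound}
P^TC(t)=0,\qquad\|C(t)\|\le\sqrt{\kappa q+\kappa p\delta^2/4}+1 .
\end{equation}
Finally, the pair $(\bar L,\bar S)$ defined in Proposition~\ref{prop:stable} satisfies $f(\bar L,\bar S)/f^*\to\sqrt{\kappa q}$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
We have $Z^Tu=0$, $Zv=0$ and $\|dZ\|=d<1$. The nonzero entries of $uv^T$ equal $(1-\theta)\lambda$, so $\|uv^T+dZ\|_\infty<\lambda$. Lemma~\ref{lem:rankone}(ii) gives $D_\tau\in\cD$ and $f^*=\tau+O(1)$.

The block $A$ is supported on the first $N$ rows. On these rows, the entries of its first $q$ columns tend to $+\infty$. In each of the next $p$ columns, half of the entries equal $\lambda(2d-\xi\bar t)>\lambda d$, and the other half equal $-\lambda\xi\bar t$. For large $\tau$ and $t\in[\bar t,d]$, it follows that
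\[
C(t)=b_0\big[1_q^T,\tfrac\delta2 1_p^T,0\big]+\big(1-\tfrac\delta2\big)[0,b_1,\dots,b_p,0].
\]
This proves (A2), \eqref{eq:Cbound} and the assertion about $\Omega$. Condition (B1) gives $\|C(\bar t)\|_F^2=m$ and the value of $w$. By Lemma~\ref{lem:steps}(i), with $Y=[C(\bar t),P]$,
\[
f(\bar L,\bar S)=\|\bar L\|_*+\ip Y{D_\tau-\bar L}=\tau\ip Y{uv^T}+O(1)=\tau\sqrt{\kappa q}+O(1).\qedhere
\]
\end{proof}

To approach the bound in Theorem~\ref{thm:upper}, we need $\kappa q$ close to $m$. Condition (B4) then requires most entries in the first $N$ rows of $G$ to have modulus close to $\lambda$.

\begin{theorem}\label{thm:ratio}
Assume \eqref{ass:par} and $\sqrt{\mu^2-k}\ge48$. There is a nonempty open subset of $\cD$ on which \eqref{prob:srpcp} has a stable point of rank $k$ with
\[
f(\bar L,\bar S)>\big(\sqrt{\mu^2-k}-4\big)f^* .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:had}, choose $N$ with $3/4<\kappa\le1$. Then $N>3\mu^2/2$. Let $\ell$ be the power of two in $(\sqrt m/2,\sqrt m]$. Let $q$ be the largest multiple of $\ell$ with $\kappa q\le m-5\sqrt m$, and let $p$ be the largest integer with $\kappa p<2(m-\kappa q)$. Then
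\[
5\sqrt m\le m-\kappa q<6\sqrt m,\qquad\kappa p\ge2(m-\kappa q)-1>m-\kappa q .
\]
Thus $\kappa p/2<m-\kappa q<\kappa p$, and some $\xi\in(0,1)$ satisfies (B1). Since $\sqrt m\ge48$, we also have $q+p<\frac43(m+6\sqrt m)\le\frac32m$. Hence
\begin{equation}\label{eq:room}
q+p+k<N,\qquad q+p+2k<n_2 .
\end{equation}

The Sylvester factor of our Hadamard matrix has order at least $N/20>\sqrt m\ge\ell$. We can therefore write the matrix as $H'\otimes H_\ell$, where $H_\ell$ is the Sylvester matrix of order $\ell$. The vectors $b_j$ then fall into $N/\ell$ groups of the form $\lambda\,x\otimes H_\ell$, with zero rows appended, where $x$ is a column of $H'$. Choose $q/\ell$ groups $B_1,\dots,B_{q/\ell}$ that do not contain $b_0$, and set
\[
G=\theta\,[B_1J,\dots,B_{q/\ell}J],\qquad J=I-\tfrac1\ell1_\ell1_\ell^T .
\]
The first row of $H_\ell$ is constant and its other rows sum to zero. Multiplication by $J$ therefore replaces the first row by zero and leaves the others unchanged. Since $J$ is an orthogonal projector, (B2) follows, and
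\[
\|G\|_F^2=\theta^2\kappa q(1-1/\ell)\ge\kappa q-2\sqrt{\kappa q}-\kappa q/\ell\ge\kappa q-4\sqrt m .
\]
By \eqref{eq:room}, at least $p+k$ vectors other than $b_0$ remain unused. We number them $b_1,\dots,b_{p+k}$ and put
\[
P=\frac1{\sqrt{2\kappa}}\,[b_{p+1},b_{p+1},\dots,b_{p+k},b_{p+k}].
\]
This gives (B3). Condition (B4) holds because
\[
\|Z\|_F^2\ge\kappa q-4\sqrt m+2(m-\kappa q)-1+k\ge\mu^2-1+\sqrt m .
\]

Take $\bar t=d/(2m)$. Then $\bar t\|C(\bar t)\|^2\le\bar tm<d$, which is (A3)(a). By Lemma~\ref{lem:family} and Proposition~\ref{prop:stable}, $D_\tau$ has a stable point of rank $k$ for all large $\tau$. The ratio of its value to $f^*$ tends to
\[
\sqrt{\kappa q}>\sqrt{m-6\sqrt m}\ge\sqrt m-4 .
\]
Fix a large $\tau$. The strict inequality persists near $D_\tau$, since the stable point and $f^*$ are continuous in the data.
\end{proof}

\begin{remark}
The matrix \eqref{eq:family} is an instance of \eqref{eq:model} with $L_0=\tau uv^T$, no outliers, and a noise matrix independent of $\tau$. The signal is constant on an $N\times q$ block. For $\mu^2=n_2/2$ and $k\le n_2/4$, this block covers more than a fifth of the matrix, so $L_0$ has bounded incoherence. As $\tau\to\infty$, the relative error of $L^*$ tends to zero, while that of $\bar L$ tends to one.
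\end{remark}

\subsection{Large errors from the zero initial point}
Another member of the same family is reached from $L^0=0$. For bounded $k$, its error has the largest order allowed by Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:zero}
Assume \eqref{ass:par} and $k\le\mu/400$. There is a nonempty open subset of $\cD$ on which AltMin$_k$, started at $L^0=0$, converges to a stable point of rank $k$ with
\[
f(\bar L,\bar S)>\frac{\mu}{70k}\,f^* .
\]
\end{theorem}

\begin{proof}
Let $\omega=\mu/(20k)\ge20$. Note that $m\ge0.99\mu^2$ and $n_2\ge320000$. Applying \eqref{eq:had} to $\lfloor0.99n_1\rfloor$ gives $N$ with $0.74<\kappa\le0.99$. Set
\[
q=\lceil\omega^2/8\rceil,\qquad p=\lceil m/\kappa\rceil\le0.68\,n_2<N,\qquad G=0 .
\]
The equation in (B1) gives
\[
0<1-\xi^2=\frac{2(\kappa q+\kappa p-m)}{\kappa p}\le\frac{2(q+1)}m\le\frac{\omega^2}m\le\frac12 .
\]
Hence (B1) and (B2) hold, and $w=\kappa p\xi^2/2\ge m/4$.

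The last $n_1-N$ rows can hold a Sylvester matrix of order $N'>n_1/200\ge k$. To form $P$, take $k$ of its columns, scaled to unit length, repeat each $g=\lceil200\omega^2\rceil$ times, and divide by $\sqrt g$. Then $\|P\|_\infty=(gN')^{-1/2}<\lambda/\omega$. The number of columns of $P$ is $kg\le n_2/4+k\le n_2-q-p$. Thus (B3) holds. So does (B4), because $\|Z\|_F^2=\kappa p+k\ge\mu^2$.

Take $\bar t=d/\omega$, so that $d\|P\|_\infty<\lambda\bar t$. By \eqref{eq:t1},
\[
t_1^2/\bar t^2\le1+k\omega^2/w\le1+4k\omega^2/m<4 .
\]
For $t\in[\bar t,t_1]$, the number $\delta=1-\xi\bar t/t$ satisfies
\[
\delta\le(1-\xi^2)+(1-\bar t^2/t_1^2)\le\frac{5k\omega^2}m=\frac{\mu\omega}{4m}.
\]
Since $\kappa p<m+1$, we obtain $\kappa p\delta^2/4\le\omega^2/60$. Now \eqref{eq:Cbound} gives
\[
\|C(t)\|\le\sqrt{\omega^2/8+1+\omega^2/60}+1<\omega/2,
\]
and therefore $t\|C(t)\|<\bar t\omega=d$. Together with Lemma~\ref{lem:family}, this proves (A3)(b) and (A4) for large $\tau$. The limiting ratio in that lemma is $\sqrt{\kappa q}>0.3\,\omega>\mu/(70k)$. Proposition~\ref{prop:zero} and continuity complete the proof.
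\end{proof}

\subsection{The exact rank threshold}
It remains to treat ranks just below $\mu^2-1$. We use a small perturbation that lowers the shrinkage threshold to first order, but raises $\|C(t)\|$ only to second order.

\begin{theorem}\label{thm:threshold}
Assume \eqref{ass:par}, $n_1\ge14$ and $k<\mu^2-1-2/n_1$. For every $\eta\in(0,1)$, there is a nonempty open subset of $\cD$ on which AltMin$_k$, started at $L^0=0$, converges to a non-optimal stable point of rank $k$ with $\|\bar L\|_F<\eta\|L^*\|_F$.
\end{theorem}

\begin{proof}
Let $e_1,e_2$ be the first two coordinate vectors of $\R^{n_1}$. Set $u=\lambda1_{n_1}$, $y=\lambda(e_1-e_2)$ and $\rho^2=\|y\|_2^2=2\lambda^2$. By assumption, $m>1+\rho^2$.

Applying \eqref{eq:had} to $n_1-2$ gives an admissible $N$ with $n_1/2<N\le n_1-2$. Place the nonconstant columns of a Hadamard matrix of order $N$ on rows $3,\dots,N+2$, and scale them to unit length. The resulting vectors $h_1,\dots,h_{N-1}$ are orthogonal to $u$, $e_1$ and $e_2$. In the matrix
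\[
\tfrac1{\sqrt2}\,[h_1,h_1,h_2,h_2,\dots,h_{N-1},h_{N-1}],
\]
let $P$ consist of the first $2k$ columns and $Q$ of the next $\lceil2m\rceil-2$. There are enough columns, because $2k+\lceil2m\rceil\le n_2<2N$. We have
\[
\|P\|_\infty=\|Q\|_\infty=(2N)^{-1/2}<\lambda,\qquad\|Q\|\le1,\qquad\|Q\|_F^2\ge m-1 .
\]

\emph{The data.} Let $a>0$ be small. All $O(\cdot)$ terms below refer to $a\to0$, with the other parameters fixed. Put
\[
d=1-a^2,\qquad c=1-2a^2,\qquad\alpha=\Big(1-\frac{a^4}{1-c^2\rho^2}\Big)^{1/2},
\]
and
\[
Y^*=[\alpha u,\ a^2u+cy,\ \sigma Q,\ 0,\ dP]\in\R^{n_1\times n_2},
\]
where $\sigma>0$ is chosen so that $\|Y^*\|_F=\mu$. Then
\begin{equation}\label{eq:sigma}
\sigma^2\|Q\|_F^2=m-1-\rho^2+O(a^2),
\end{equation}
so $\sigma$ tends to a limit in $(0,1)$. In particular, $\|Y^*\|_\infty<\lambda$.

In the orthonormal basis $(u,y/\rho)$, the first two columns of $Y^*$ form the matrix
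\[
K=\begin{pmatrix}\alpha&a^2\\0&c\rho\end{pmatrix},\qquad\det(I-K^TK)=(1-\alpha^2)(1-c^2\rho^2)-a^4=0 .
\]
The singular values of $K$ are therefore $1$ and $\alpha c\rho<1$. It follows that $Y^*$ has the simple leading singular value $1$. The first row of $K^TK-I$ shows that a corresponding right singular vector is
\[
v=(1,\epsilon,0,\dots,0)^T,\qquad\epsilon=\frac{a^2}{\alpha(1-c^2\rho^2)}.
\]
Let $x=Y^*v=(\alpha+a^2\epsilon)u+c\epsilon y=u+O(a^2)$, and define
\[
D=Y^*+(a/\epsilon)\,xv^T=:[A,\ dP].
\]
Then $D\in\cD$, with $t^*=1$ and $L^*=(a/\epsilon)xv^T$.

\emph{The thresholds.} All entries of the first column of $A$ tend to $+\infty$. The second column lies in the span of $u$ and $y$, and equals $au+y+O(a^2)$. Its first two entries are
\[
\lambda(1+a)+O(a^2)\qquad\text{and}\qquad-\lambda(1-a)+O(a^2),
\]
and its other entries are $O(a)$. Let $\Omega$ consist of the first column and the entry $(1,2)$. Let $w=m-\lambda^2|\Omega|=m-1-\lambda^2$, and note that $w>\lambda^2$. By \eqref{eq:sigma},
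\[
\|\Pc A\|_F^2=\lambda^2(1-a)^2+\sigma^2\|Q\|_F^2+O(a^2)=w-2\lambda^2a+O(a^2).
\]
Define $\bar t$ by $w\bar t^2=\|\Pc A\|_F^2$, and define $t_1$ as in \eqref{eq:t1}. Then
\[
\bar t=1-\frac{\lambda^2}{w}\,a+O(a^2),\qquad t_1=1-\frac{\lambda^2}{w+k}\,a+O(a^2).
\]
For small $a$, we thus have $\bar t<t_1<d$ and $d\|P\|_\infty<\lambda\bar t$. Since $\lambda^2/w<1$, we also have $|A_{ij}|<\lambda\bar t$ off $\Omega$, while $|A_{ij}|>\lambda t_1$ on $\Omega$. Hence $\Omega$ agrees with \eqref{eq:t1}, condition (A2) holds, and $\|C(\bar t)\|_F^2=m$.

\emph{The spectral conditions.} For $t\in[\bar t,t_1]$, we have
\[
C(t)=[u,\ y_t,\ (\sigma/t)Q,\ 0],\qquad y_t=y+O(a)\in\operatorname{span}\{u,e_1,e_2\}.
\]
Thus $P^TC(t)=0$. The Gram matrix of $[u,y_t]$ has diagonal entries $1$ and $\rho^2+O(a)$, and off-diagonal entries $O(a)$. Since $\rho<1$, its largest eigenvalue is $1+O(a^2)$. The block $(\sigma/t)Q$ is orthogonal to these two columns and has spectral norm less than one. Uniformly in $t\in[\bar t,t_1]$, we obtain
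\[
t\|C(t)\|\le t\|C(t)\|^2\le1-\frac{\lambda^2}{w+k}\,a+O(a^2)<d .
\]
Hence (A1)--(A4) hold for small $a$, and Proposition~\ref{prop:zero} applies.

Finally, $\|\bar L\|_F=O(a)$ and $\|L^*\|_F\to\infty$. For small $a$, the inequality $\|\bar L\|_F<\eta\|L^*\|_F$ therefore holds at $D$, and by continuity near $D$. The stable point is not optimal, because the solution is unique.
\end{proof}

\begin{corollary}\label{cor:default}
Let $n_1\ge\max\{n_2,14\}$, $\lambda=1/\sqrt{n_1}$ and $\mu=\sqrt{n_2/2}$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $k\ge n_2/2-1$;
\item[\rm(ii)] for every $D$, every local minimizer of \eqref{prob:bm} yields a solution of \eqref{prob:srpcp};
\item[\rm(iii)] the same holds for almost every $D$ for which \eqref{prob:srpcp} has a unique solution with $\rank(L^*)=1$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $m\ge3/2>1+2/n_1$, because $2m$ is an integer. Theorem~\ref{thm:threshold} then contradicts (iii).
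\end{proof}

\begin{remark}
In Theorem~\ref{thm:threshold}, the limit is far from the solution, but we do not claim a large gap in objective value. Theorem~\ref{thm:ratio} gives a nearly maximal gap, but we do not claim that its stable points are reached from zero. Theorem~\ref{thm:zero} combines a large gap with convergence from zero when $k\le\mu/400$. For general $\mu$, our results leave the range $1<\mu^2-k\le1+2/n_1$ undecided.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have determined the worst-case quality of local minimizers of the factorized SRPCP problem under \eqref{ass:par}. For $k<\mu^2-1$, the approximation factor is $\sqrt{\mu^2-k}$ up to an additive constant. With the tuning-free parameters and $n_1\ge14$, rank $k\ge n_2/2-1$ is necessary and sufficient to exclude spurious local minimizers, even for generic data with a rank-one solution. In this setting, the rank test of \cite{DLZ} cannot be replaced by any smaller fixed rank without losing the optimality of non-overfitting cluster points. The sharp approximation factor of AltMin$_k$ from the zero initial point, as $k$ grows, remains open.

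\appendix
\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
\begin{proof}
Let $\mathcal M$ be the manifold of matrices of rank $k$, and let
\[
F(L):=\min_Sf(L,S)=\|L\|_*+\varphi(D-L).
\]
Write $[0,P]=HW^T$, where $H$ and $W$ have $k$ orthonormal columns. Put $s=d-\bar t$, $M=[C(\bar t),0]$ and $\beta=\|M\|$. By (A1), we have $H^TM=0$ and $MW=0$, and the matrix
\[
Y:=\Pi\big((D-\bar L)/\bar t\big)=HW^T+M
\]
has Frobenius norm $\mu$. By (A2), Lemma~\ref{lem:steps}(i) applies to $D-\bar L$, with minimizer $\bar S$ and with $\Omega$ as in \eqref{eq:t1}. Moreover, $\Pc M\ne0$.

\emph{Step 1: a second-order bound.} Complete $H$ and $W$ to orthonormal bases $[H,H_\perp]$ and $[W,W_\perp]$. In these bases, the points of $\mathcal M$ near $\bar L$ are
\[
L=\begin{pmatrix}E&\Delta_{12}\\\Delta_{21}&\Delta_{21}E^{-1}\Delta_{12}\end{pmatrix}
=\begin{pmatrix}I\\K_1\end{pmatrix}E\begin{pmatrix}I&K_2\end{pmatrix},
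\]
where $E=sI+\Delta_{11}$, $K_1=\Delta_{21}E^{-1}$ and $K_2=E^{-1}\Delta_{12}$. Let $\Delta$ be the tangent matrix whose blocks in these bases are $\Delta_{11},\Delta_{12},\Delta_{21},0$. The nonzero singular values of $L$ are those of the invertible matrix
\[
(I+K_1^TK_1)^{1/2}\,E\,(I+K_2K_2^T)^{1/2}.
\]
Hence $\|L\|_*$ is smooth on $\mathcal M$ near $\bar L$. Bounding it below by the trace of this matrix gives
\[
\|L\|_*\ge\|\bar L\|_*+\operatorname{tr}\Delta_{11}+\frac{\|\Delta_{12}\|_F^2+\|\Delta_{21}\|_F^2}{2s}-O(\|\Delta\|_F^3).
\]
We also have
\[
\ip Y{L-\bar L}\le\operatorname{tr}\Delta_{11}+\frac\beta s\|\Delta_{12}\|_F\|\Delta_{21}\|_F+O(\|\Delta\|_F^3).
\]
Expanding \eqref{eq:phi} at $D-\bar L$, where $\Pc(D-\bar L)=\bar t\,\Pc Y$ and $\|\Pc Y\|_F=\nu$, gives
\[
\varphi(D-L)=\varphi(D-\bar L)-\ip Y{L-\bar L}+\frac1{2\bar t}\min_{c\in\R}\|\Pc(\Delta-cY)\|_F^2+O(\|\Delta\|_F^3).
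\]
Together, these yield $F(L)\ge F(\bar L)+\mathcal Q(\Delta)/(2s)-O(\|\Delta\|_F^3)$, where
\[
\mathcal Q(\Delta)=\|\Delta_{12}\|_F^2+\|\Delta_{21}\|_F^2-2\beta\|\Delta_{12}\|_F\|\Delta_{21}\|_F+\frac s{\bar t}\min_{c\in\R}\|\Pc(\Delta-cY)\|_F^2 .
\]

\emph{Step 2: positivity.} Let $c$ attain the minimum, and let $\Gamma=\Pc(\Delta-cY)$. The set $\Omega$ avoids the columns of the block $P$. Hence $\Gamma W=(\Delta-cY)W$, and
\[
\|\Gamma\|_F^2\ge\|\Gamma W\|_F^2=\|\Delta_{11}-cI\|_F^2+\|\Delta_{21}\|_F^2 .
\]
Since $1+s/\bar t=d/\bar t$, we obtain
\begin{equation}\label{eq:Q}
\mathcal Q(\Delta)\ge\|\Delta_{12}\|_F^2-2\beta\|\Delta_{12}\|_F\|\Delta_{21}\|_F+(d/\bar t)\|\Delta_{21}\|_F^2 .
\end{equation}
Under (A3)(a), the right-hand side is positive unless $\Delta_{12}$ and $\Delta_{21}$ both vanish. Under (A3)(b), the set $\Omega$ also avoids the nonzero rows of $H$, so $H^T\Gamma W_\perp=\Delta_{12}$. The coefficient of $\|\Delta_{12}\|_F^2$ in \eqref{eq:Q} then improves to $d/\bar t$, and the same conclusion holds.

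If $\Delta_{12}$ and $\Delta_{21}$ both vanish, then
\[
\|\Gamma\|_F^2=\|\Delta_{11}-cI\|_F^2+c^2\|\Pc M\|_F^2,
\]
which is zero only if $\Delta=0$. Thus $\mathcal Q$ is positive away from zero. It is continuous and homogeneous of degree two, so $F$ grows quadratically on $\mathcal M$ near $\bar L$.

\emph{Step 3: perturbation of the data.} By \eqref{eq:phi}, $F$ is jointly smooth in $(L,D')$ near $(\bar L,D)$. By Step~2, $\bar L$ is a critical point of $F$ on $\mathcal M$ with positive definite Hessian. The implicit function theorem gives a compact neighborhood $\mathcal B\subset\mathcal M$ of $\bar L$ that contains exactly one critical point $\bar L(D')$ for each $D'$ near $D$. This point is continuous in $D'$ and is a strict local minimizer of $F$. Let $S(L)$ be the unique minimizer of $f(L,\cdot)$, and put $\bar S(D')=S(\bar L(D'))$. Then $(\bar L(D'),\bar S(D'))$ is a non-overfitting strict local minimizer of $f$ subject to $\rank(L)\le k$.

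\emph{Step 4: attraction.} We use the standard capture argument for descent methods. Either case of (A3), together with $\bar t<d$, implies $\beta\bar t<d$. Hence Lemma~\ref{lem:steps}(ii) applies to $D-\bar S=dHW^T+\bar tM$, with threshold $\bar t$, and returns $\bar L$. After shrinking $\mathcal B$, one iteration of \eqref{alg:altk} is therefore a single-valued map $T:\mathcal B\to\mathcal M$, jointly continuous in $(L,D')$. It fixes $\bar L$ when $D'=D$. Moreover,
\[
F(T(L))\le f(T(L),S(L))\le f(L,S(L))=F(L),
\]
and equality forces $T(L)=L$ by uniqueness. A fixed point $L$ minimizes the smooth function $f(\cdot,S(L))$ on $\mathcal M$. This function dominates $F$ and agrees with it at $L$, so $L$ is a critical point of $F$.

We may assume that $\bar L$ is the unique minimizer of $F$ on $\mathcal B$ when $D'=D$. Choose an open neighborhood $\mathcal B'\subset\mathcal B$ of $\bar L$ such that $T(\mathcal B')\subset\mathcal B$ for all $D'$ near $D$. By continuity, there are a level $\zeta$ and an open neighborhood $\mathcal V\subset\mathcal B'$ of $\bar L$ such that, for all $D'$ near $D$,
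\[
F<\zeta\ \text{ on }\mathcal V,\qquad F>\zeta\ \text{ on }\mathcal B\setminus\mathcal B',\qquad\bar L(D')\in\mathcal V .
\]
The compact set $\{L\in\mathcal B\mid F(L)\le\zeta\}$ contains $\mathcal V$ and is invariant under $T$. Any cluster point $L$ of an orbit in this set satisfies $F(T(L))=F(L)$. It is thus a critical point and equals $\bar L(D')$. Hence $L^i\to\bar L(D')$, and $S^i\to\bar S(D')$ by continuity.
\end{proof}

\end{document}
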